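\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\MI}{MI}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eg}{\varepsilon_g}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\title{Optimal learning curves for coupled perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a student perceptron can learn from a teacher to which it is coupled by an Ashkin-Teller four-neuron term. For a positive coupling field, the fastest decay of the generalisation error reported so far is $\alpha^{-1}$, where $\alpha$ is the number of examples per input. We prove that, for Gaussian inputs, the optimum over all learning algorithms is $C_*\alpha^{-2}$ with an explicit constant $C_*$. The best on-line rule gives $4C_*\alpha^{-2}$, for Gaussian and for binary inputs. If the coupling field can be negative and the two perceptrons have equal strengths, the best on-line rule learns the teacher exponentially fast, at a rate which we find exactly.
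\end{abstract}

\section{Introduction}

A network that learns from examples is judged by its generalisation error $\eg$, the probability that it disagrees with its teacher on a new input. For two independent perceptrons with $N$ inputs and $\alpha N$ examples, the limits on this error are well understood (see \cite{MC,EV} for reviews). The best on-line rule gives $\eg\sim0.88\alpha^{-1}$ \cite{KC}. A Bayesian student, who keeps all the examples, reaches $0.44\alpha^{-1}$ \cite{OH}, and the underlying replica calculation has since been made rigorous \cite{BKMMZ}.

Less is known when the teacher reacts to the student. Networks that train each other were studied in \cite{MKK}. Boll\'e and Koz{\l}owski \cite{BK}, in their second learning scenario, joined the outputs of the two perceptrons by an Ashkin-Teller interaction with a random field $h_3$, and analysed the Hebbian, perceptron and Adatron rules. For $h_3>0$ they showed that $\eg$ is quadratic in the angle $\phi$ between student and teacher. Their best learning curve was $\eg\sim0.618\alpha^{-1}$. For $h_3$ of random sign their best result was $\phi\sim\alpha^{-1}$. They asked whether an optimised learning process could do better. We know of no later improvement, and of no lower bound for this model.

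In this paper we answer that question. For $h_3>0$ the optimal exponent is $2$, and we find the optimal constant both for on-line rules and for students with unlimited memory and computing power. With strengths $\gamma_1=\gamma_2=1$ for the two perceptrons and $\gamma_3$ for the interaction, the results are
\[
 \eg\approx\frac{2.452}{\gamma_3\,\alpha^{2}}\quad\text{(on-line)},
 \qquad
 \eg\approx\frac{0.613}{\gamma_3\,\alpha^{2}}\quad\text{(all algorithms)}.
\]
For $h_3$ of random sign and the same strengths, the power law is replaced by an exponential. The known Bayesian formulas cannot be applied directly, because every label depends on the current couplings of the student, and hence on all earlier examples.

The on-line optimisation follows the variational method of Kinouchi and Caticha \cite{KC}. The lower bound uses cumulative information gain, as in \cite{HKS}, and the observation of Raginsky and Rakhlin \cite{RR} that a procedure which converges quickly receives little new information. The optimal student uses approximate message passing \cite{R,BM}, whose stability under corruption has been studied in other settings \cite{IS}. Apart from textbook probability and information theory, the only result we use without proof is the state evolution theorem of \cite{BMN}.

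Section \ref{model} defines the model and the two classes of students. Section \ref{generr} gives the generalisation error in closed form, and section \ref{order} optimises the equations for the order parameters. The two theorems are in section \ref{results}, and section \ref{concl} comments on them. Three appendices contain the longer proofs.

\section{The model and the learning scenarios}\label{model}

The teacher has couplings $\bB$, uniformly distributed on the unit sphere of $\mathbb R^N$. The student has couplings $\bJ$, with norm $n=|\bJ|$ and direction $\be=\bJ/n$. We write
\[
 \rho=\be\cdot\bB,\qquad \phi=\frac1\pi\arccos\rho,\qquad D=|\be-\bB|=\sqrt{2(1-\rho)} .
\]
At each time $t=0,1,\dots$ an input $\bx$ and a coupling field $h_3$ are drawn, independently of each other and of everything else. The components of $\bx$ are independent, and are either standard Gaussian or uniform on $\{\pm1\}$. The field $h_3$ has the modulus of a standard Gaussian and an independent sign, which is positive with probability $p$. The values $p=1,\frac12,0$ give the distributions $P_+$, $P_\pm$, $P_-$ of \cite{BK}. In that paper the inputs are binary and the calculations use the limiting Gaussian law of the fields. Gaussian inputs realise this law exactly for every $N$.

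Let $h_1=\be\cdot\bx$ and $h_2=\bB\cdot\bx$, and fix strengths $\gamma_1,\gamma_2,\gamma_3>0$. The output $s$ of the student and the output $\sigma$ of the teacher are obtained from the three conditions
\begin{equation}\label{map}
 s=\sgn h_1,\qquad \sigma=\sgn h_2,\qquad s\sigma=\sgn h_3
\end{equation}
by discarding the one with the smallest weight $\gamma_r|h_r|$. This is the mapping of \cite{BK}. We normalise $\gamma_2=1$. Since $s=\sgn(\gamma_1h_1+\sigma\gamma_3h_3)$, the student learns nothing from $s$ that is not contained in $(\bx,h_3,\sigma)$.

\begin{lemma}\label{labels}
Apart from ties,
\begin{equation}\label{tau}
 \sigma=\sgn(h_2+\tau),\qquad \tau=\sgn(h_1h_3)\min(\gamma_1|h_1|,\gamma_3|h_3|).
\end{equation}
If $h_3>0$, then $s\ne\sigma$ exactly when $h_1h_2<0$ and $\gamma_3h_3<\min(\gamma_1|h_1|,|h_2|)$. In all other cases with $h_3>0$ we have $\sigma=\sgn(h_2+\gamma_1h_1)$.
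\end{lemma}

\begin{proof}
The second condition in \eqref{map} is discarded when $|h_2|<|\tau|$, and then $\sigma=\sgn\tau$. This gives \eqref{tau}. Let $h_3>0$. If $h_1h_2>0$, the three conditions are compatible. If $h_1h_2<0$, then either the third is discarded and $s\neq\sigma$, or both outputs follow whichever of $\gamma_1h_1$ and $h_2$ has the larger modulus.
\end{proof}

Throughout, ``with high probability'' means with probability tending to one as $N\to\infty$, and this limit is taken before $\alpha\to\infty$. The letter $C$ denotes constants that may change from line to line.

\subsection{On-line students}

An on-line student starts from $\bJ(0)=(1,\dots,1)/\sqrt N$ and uses the update
\begin{equation}\label{update}
 \bJ(t+1)=\bJ(t)+\frac1N\,F(t/N,h_1,h_3,\sigma)\,\sigma\,\bx .
\end{equation}
The three rules of \cite{BK} are of this form.

\subsection{Unrestricted students}

Let $\cF_t$ consist of the first $t$ examples $(\bx,h_3,\sigma)$ and of any private randomness. An unrestricted student specifies, for every $N$ and $t$, a unit vector $\be_t$ as an arbitrary measurable function of $\cF_t$. This vector is used in \eqref{map} at time $t$, so it influences the next label. The learning curve of the student is
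\[
 \bar\varepsilon(\alpha)=\limsup_{N\to\infty}\ \Prob\big(s\ne\sigma\text{ at time }\lfloor\alpha N\rfloor\big).
\]

\section{Generalisation error}\label{generr}

For Gaussian fields the probability that $s\ne\sigma$ is a function of $\rho$. It is expressed by integrals in \cite{BK}, but it has an elementary form.

\begin{proposition}\label{closed}
Let $a_1=\arctan(\gamma_3/\gamma_1)$ and $a_2=\arctan\gamma_3$. For $P_+$ the generalisation error is
\begin{equation}\label{eplus}
 \eg^+(\rho)=\frac1\pi\Big[\arccos\big(\rho\cos a_1\cos a_2-\sin a_1\sin a_2\big)-a_1-a_2\Big].
\end{equation}
For $P_-$ it is $\eg^-(\rho)=1-\eg^+(-\rho)$, and for $P_\pm$ it is the mean of these two. All three decrease with $\rho$.
\end{proposition}

\begin{proof}
Let $Z$ be a standard Gaussian independent of $(h_1,h_2)$. By Lemma \ref{labels}, $\eg^+$ is four times the probability that the three standard Gaussians
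\[
 h_1\cos a_1-Z\sin a_1,\qquad -h_2\cos a_2-Z\sin a_2,\qquad Z
\]
are positive. Their correlations $r_{ij}$ are $\sin a_1\sin a_2-\rho\cos a_1\cos a_2$, $-\sin a_1$ and $-\sin a_2$. The orthant formula $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin r_{ij}$ gives \eqref{eplus}. Changing the signs of $h_1$ and $h_3$ reverses $s$ and preserves $\sigma$, which gives $\eg^-$.
\end{proof}

Expanding \eqref{eplus} at $\rho=1$ we find
\begin{equation}\label{quad}
 \eg^+=\kappa D^2+O(D^4),\qquad \kappa=\frac{\gamma_1}{2\pi\gamma_3(1+\gamma_1)} .
\end{equation}
Since $\eg^+$ is continuous and positive for $0<D\le2$, it follows that for all $D$
\begin{equation}\label{compare}
 C^{-1}D^2\le\eg^+\le CD^2,\qquad D\le\sqrt{\eg^+/\kappa}+C\eg^+ .
\end{equation}
For $\gamma_1=1$, equation \eqref{quad} reads $\eg^+\sim\pi\phi^2/(4\gamma_3)$. The quadratic law is due to \cite{BK}. The prefactor printed there is $\pi^2/(4\sqrt2\gamma_3)$, but the intermediate expansion in their second appendix agrees with \eqref{quad}.

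\section{Order parameters and their evolution}\label{order}

In the thermodynamic limit the update \eqref{update} is described by \cite{BK}
\begin{equation}\label{ode}
 \frac{\dd n}{\dd\alpha}=\langle h_1\sigma F\rangle+\frac{\langle F^2\rangle}{2n},\qquad
 \frac{\dd\rho}{\dd\alpha}=\frac{\langle\sigma F\,(h_2-\rho h_1)\rangle}{n}-\frac{\rho\,\langle F^2\rangle}{2n^2},
\end{equation}
with $n(0)=1$ and $\rho(0)=0$. The brackets average over $h_3$ and over standard Gaussians $h_1,h_2$ with correlation $\rho$. By an \emph{on-line learning curve} we mean a locally absolutely continuous solution with $n>0$ and $|\rho|<1$, for any $F$ with $\langle F^2\rangle<\infty$. Rules that depend on $n$ or $\rho$ are included through the dependence of $F$ on $\alpha$.

Let $g$ and $\Phi$ be the standard Gaussian density and distribution function, and put
\[
 R(u)=\frac{g(u)}{\Phi(u)},\qquad \Psi(u)=R(u)R(-u),\qquad K=\int_{-\infty}^\infty\Psi(u)\,\dd u\approx1.8064 .
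\]
We use the standard bounds $|R'|\le1$, $R(u)\le1+|u|$ and $\Psi(u)\le Ce^{-u^2/4}$.

Write $c=\sqrt{1-\rho^2}$ and $h_2=\rho h_1+cz$, where $z$ is a standard Gaussian independent of $(h_1,h_3)$. By \eqref{tau},
\begin{equation}\label{defu}
 \sigma=\sgn(z+u),\qquad u=\frac{\rho h_1+\tau}{c}.
\end{equation}
The mean of $z$ given $(h_1,h_3,\sigma)$ is therefore $\sigma R(\sigma u)$. Given $(h_1,h_3)$, this variable has mean zero and second moment $\Psi(u)$. Define
\[
 I(\rho)=\langle\Psi(u)\rangle,\qquad T(\rho)=\int_0^{\max(\rho,0)}\frac{2r\,\dd r}{(1-r^2)I(r)} .
\]
The function $I$ is continuous, positive and bounded, so $T$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. Let $\rho_*(\alpha)$ be its inverse.

\begin{proposition}\label{opt}
Every on-line learning curve satisfies $\rho(\alpha)\le\rho_*(\alpha)$ for all $\alpha$. For every sufficiently small $\alpha_0>0$ there is an explicit rule with $\rho(\alpha)\ge\rho_*(\alpha-\alpha_0)$ for all $\alpha\ge\alpha_0$. For this rule, with Gaussian or binary inputs, the overlap and the generalisation error of the process \eqref{update} converge in probability to $\rho(\alpha)$ and $\eg(\rho(\alpha))$, uniformly on bounded intervals of $\alpha$.
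\end{proposition}

\begin{proof}
For $\rho>0$ we complete the square in \eqref{ode}, as in \cite{KC}:
\begin{equation}\label{square}
 \frac{\dd\rho}{\dd\alpha}=\frac{c^2I(\rho)}{2\rho}-\frac\rho2\Big\langle\Big(\frac Fn-\frac c\rho R(\sigma u)\Big)^2\Big\rangle .
\end{equation}
Hence $\dd T(\rho)/\dd\alpha\le1$ almost everywhere, which proves the first claim.

For the second claim take $F=1$ up to time $\alpha_0$. At $\alpha=0$ we have $\dd\rho/\dd\alpha=2\langle g(\tau)\rangle>0$, so $0<\rho(\alpha_0)<1$ if $\alpha_0$ is small. For $\alpha>\alpha_0$ set
\begin{equation}\label{rule}
 \rho(\alpha)=\rho_*\big(\alpha-\alpha_0+T(\rho(\alpha_0))\big),\qquad
 F=\ell\,c\,R(\sigma u),\qquad \ell=\frac{n(\alpha_0)}{\rho(\alpha_0)} .
\end{equation}
Here $c$ and $u$ are evaluated at the precomputed value $\rho(\alpha)$, so the student needs no knowledge of $\bB$. We have $\langle h_1\sigma F\rangle=0$ and $\langle F^2\rangle=\ell^2c^2I$. Thus $\rho(\alpha)$ and $n=\ell\rho(\alpha)$ solve \eqref{ode}, and the square in \eqref{square} vanishes. The last claim is proved in Appendix \ref{limit}.
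\end{proof}

\section{Results}\label{results}

The learning curves for $P_+$ are expressed through the constants
\begin{equation}\label{const}
 c_*=\frac{(1+\gamma_1)\sqrt{2\pi}}{K},\qquad C_*=\kappa c_*^2=\frac{\gamma_1(1+\gamma_1)}{\gamma_3K^2}.
\end{equation}

\subsection{On-line students}

By Propositions \ref{closed} and \ref{opt}, the curve $\rho_*$ gives the infimum of $\eg$ over all on-line learning curves at every $\alpha$.

\begin{theorem}\label{online}
As $\alpha\to\infty$, the optimal curve $\rho_*$ and the rule \eqref{rule} behave as follows.
\begin{itemize}
\item[(a)] For $P_+$ we have $D\sim2c_*/\alpha$ and $\eg\sim4C_*\alpha^{-2}$.
\item[(b)] For $P_\pm$ and $P_-$ with $\gamma_1=1$,
\[
 \frac{\ln\phi}{\alpha}\to-\frac{2(1-p)}{\pi^2}\arctan\gamma_3 .
\]
The excess of $\eg$ over its minimum $\eg(1)$ decays at the same exponential rate.
\item[(c)] For $P_\pm$ and $P_-$ with $\gamma_1\ne1$ we have $D\sim2\sqrt{2\pi}/(K\Lambda\alpha)$, where
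\[
 \Lambda=\frac{p}{1+\gamma_1}+(1-p)\bigg(\frac1{|1-\gamma_1|}+\frac{2\cdot\mathbf 1\{\gamma_1>1\}}{\sqrt{1+\gamma_3^2}}\bigg).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Along both curves $\dd c/\dd\alpha=-cI/2$ for large $\alpha$, and $c\to0$. Also $D\sim\pi\phi\sim c$. It remains to find $I(\rho)$ as $\rho\to1$. We average over $h_1$ at fixed $h_3$.

Let $h_3>0$ and substitute $h_1=cy$. Then $|u|\ge\rho|y|$ and $u\to(1+\gamma_1)y$. By dominated convergence, the average of $\Psi(u)/c$ tends to $Kg(0)/(1+\gamma_1)=1/c_*$.

Let $h_3<0$ and $b=\gamma_3|h_3|$. In the region $\gamma_1|h_1|>b$ we have $u=\pm(\rho|h_1|-b)/c$. The contribution of this region to the average of $\Psi(u)/c$ is
\[
 \frac2\rho\int\Psi(u)\,g\Big(\frac{b+cu}\rho\Big)\,\mathbf 1\Big\{\frac{b+cu}{\rho}>\frac b{\gamma_1}\Big\}\,\dd u .
\]
This is bounded, and for $\gamma_1\ne1$ it tends to $2Kg(b)\mathbf 1\{\gamma_1>1\}$. Note that $\langle g(b)\rangle=g(0)/\sqrt{1+\gamma_3^2}$. In the region $\gamma_1|h_1|<b$ we have $u=(\rho-\gamma_1)h_1/c$. For $\gamma_1\neq1$ its contribution tends to $Kg(0)/|1-\gamma_1|$.

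These contributions are bounded uniformly in $h_3$, so we may average their limits. In cases (a) and (c) we get $I/c\to K\Lambda/\sqrt{2\pi}$, with $p=1$ in case (a). Both claims follow from $\dd(1/c)/\dd\alpha=I/(2c)$ and \eqref{quad}.

If $\gamma_1=1$, then $u\to0$ throughout the region $h_3<0$, $|h_1|<b$. This region has probability $(1-p)\frac2\pi\arctan\gamma_3$, and $\Psi(0)=2/\pi$. Hence $I\to4(1-p)\pi^{-2}\arctan\gamma_3$, which gives the rate in (b). Finally, Proposition \ref{closed} with $a_1=a_2$ gives $\eg(\rho)-\eg(1)\sim(1-p)\phi\cos a_1$.
\end{proof}

Case (b) covers the parameters for which $\phi\sim\alpha^{-1}$ was the best result of \cite{BK}. There a fixed fraction of the labels equals $\sgn((\bB-\be)\cdot\bx)$, the sign of the error in the field of the student. Such labels stay informative however small the error becomes. A similar mechanism gives exponential convergence with selected examples \cite{KC} and with adaptive thresholds in one-bit sensing \cite{BFNPW}. Here it is supplied by the interaction, and case (c) shows that it requires equal strengths.

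\subsection{Unrestricted students}

Our main result identifies the best learning curve for $P_+$ among all algorithms.

\begin{theorem}\label{main}
Consider the distribution $P_+$ with Gaussian inputs and any $\gamma_1,\gamma_3>0$.
\begin{itemize}
\item[(a)] Every unrestricted student satisfies
\[
 \limsup_{\alpha\to\infty}\alpha^2\,\bar\varepsilon(\alpha)\ \ge\ C_*=\frac{\gamma_1(1+\gamma_1)}{\gamma_3K^2}.
\]
\item[(b)] There is a student for which equality holds. For each fixed $\alpha$ it processes the first $\alpha N$ examples with $O(N^2)$ operations on real numbers.
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix \ref{lower}. A student who is always within about $a/\alpha$ of the teacher receives at most about $a/(c_*\alpha)$ nats per example, hence $(a/c_*)N\ln\alpha$ in total. Locating the teacher to this accuracy takes about $N\ln\alpha$ nats, which forces $a\ge c_*$.

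Part (b) is proved in Appendix \ref{upper}. Each stored input is rotated by an amount that depends on the couplings in use when it arrived. This turns the dependent data into independent examples of one fixed perceptron, with few wrong labels. Message passing then reaches the accuracy $c_*/\alpha$ in spite of these labels.

The upper limit in (a) cannot be replaced by a lower limit. By \eqref{tau}, a student who presents $-\be$ under $P_+$ receives the labels that $\be$ would receive under $P_-$. For $\gamma_1=1$ it can do so on every second unit interval of $\alpha$, learning by the rule of Theorem \ref{online}(b), and present $\be$ on the remaining intervals. Its error is then exponentially small on the latter intervals and of order one on the former. Part (a) shows that no such strategy stays below $A\alpha^{-2}$, with $A<C_*$, for all large $\alpha$.

\section{Conclusions}\label{concl}

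With a positive coupling field, optimisation changes the decay of the generalisation error from $\alpha^{-1}$ to $\alpha^{-2}$. In particular the learning curve becomes integrable. Memory does not change the exponent, but it gains a factor of four in the constant. This is the square of the familiar factor of two between on-line and Bayesian learning of independent perceptrons.

The gain comes from the quadratic law \eqref{quad}. The optimal angle is in fact $1+\gamma_1$ times larger than for independent perceptrons, since a teacher who tends to agree reveals less. Negative coupling fields have the opposite effect at equal strengths: they leave a residual disagreement, but reveal the teacher exponentially fast.

Two questions remain open. Theorem \ref{main} is proved for Gaussian inputs only, whereas the on-line results also cover binary inputs. For $P_\pm$ and $P_-$ we have not determined the best rate available to an unrestricted student.

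\appendix

\section{The thermodynamic limit of the on-line rule}\label{limit}

Put $M=\bJ\cdot\bB$ and $Q=|\bJ|^2$. Initially $Q=1$ and $M\to0$ in probability. The increments are
\[
 \Delta M=\frac{\sigma Fh_2}{N},\qquad \Delta Q=\frac{2\sqrt Q\,\sigma Fh_1}{N}+\frac{F^2|\bx|^2}{N^2}.
\]
Fix a bounded interval of $\alpha$. Stop the process when $(M,Q)$ leaves a narrow tube around the solution constructed in Proposition \ref{opt}. In this tube $Q$ and $1-\rho^2$ are bounded away from zero. The modulation is uniformly Lipschitz in $h_1$ at fixed $(h_3,\sigma)$, and $|F|\le C(1+|h_1|)$. The increments thus have second moments $O(N^{-2})$, and by Doob's inequality the martingale parts of $M$ and $Q$ tend to zero uniformly.

For Gaussian inputs, $N$ times the conditional means of the increments equal the right-hand sides of \eqref{ode}, written in the variables $(M,Q)$, up to $O(1/N)$. These functions are piecewise continuous in $\alpha$. They are Lipschitz in $(M,Q)$ in the tube, because $F$ uses the precomputed overlap and the density of $(h_1,h_2)$ is smooth in the true overlap. Gronwall's lemma gives uniform convergence in probability, and shows that with high probability the process is not stopped.

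For binary inputs we first show that $\Delta_t=\|\bJ(t)\|_\infty+\|\bB\|_\infty$ stays small until the stopping time. Reversing one component $x_i$ changes $h_1$ and $h_2+\tau$ by at most $C\Delta_t$. The quantity $h_2+\tau$ is always one of $h_2\pm\gamma_1h_1$ and $h_2\pm\gamma_3h_3$. Given $h_3$, each of these is an affine function of $\bx$ with coefficients $O(\Delta_t)$ and variance bounded below. By the Berry-Esseen theorem, the reversal changes $\sigma$ with probability $O(\Delta_t)$. Hoeffding's inequality lets us discard the event $|h_1|>3\sqrt{\ln N}$, since $\Delta_t\ge N^{-1/2}$. Therefore
\[
 \big|\E[\sigma Fx_i\mid\cF_t,\bB]\big|\le C\sqrt{\ln N}\,\Delta_t .
\]
By Burkholder's inequality, the maximum of the martingale part of $J_i$ has fourth moment $O(N^{-2})$. So with high probability these maxima for all $i$, and also $\Delta_0$, are below $N^{-1/5}$. Gronwall's lemma gives $\Delta_t\le CN^{-1/5}e^{C\sqrt{\ln N}}\to0$.

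The central limit theorem now applies to $(h_1,h_2)$, uniformly in the tube. The functions being averaged are continuous almost everywhere and uniformly integrable. Hence the rescaled mean increments, and the probability that $s\ne\sigma$, differ from their Gaussian values by $o(1)$. The argument for Gaussian inputs completes the proof. \qed

\section{The lower bound for unrestricted students}\label{lower}

We write $H$ for entropy, $\MI$ for mutual information and $H_2$ for the binary entropy function, all in nats. Two integrations by parts give
\begin{equation}\label{entK}
 \int H_2(\Phi(u))\,\dd u=-2\int\Phi\ln\Phi\,\dd u=2\int ug\ln\Phi\,\dd u=2\int\frac{g^2}{\Phi}\,\dd u=K .
\end{equation}
Suppose that $\bar\varepsilon(\alpha)\le A\alpha^{-2}$ for all $\alpha\ge\alpha_0$, where $\alpha_0\ge1$. We must show that $A\ge C_*$. Fix $\eta\in(0,1)$ and put
\[
 \alpha_k=\alpha_0(1+\eta)^k,\qquad t_k=\lfloor\alpha_kN\rfloor,\qquad D_t=|\be_t-\bB| .
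\]
Constants below may depend on $\gamma_1,\gamma_3,A,\alpha_0,\eta$, but not on $k$, $m$ or $N$. By \eqref{compare} and Jensen's inequality, for $\alpha\ge\alpha_0$,
\begin{equation}\label{moments}
 \limsup_N\E D_{\lfloor\alpha N\rfloor}^2\le\frac C{\alpha^2},\qquad
 \limsup_N\E D_{\lfloor\alpha N\rfloor}\le\frac{\sqrt{A/\kappa}}{\alpha}+\frac C{\alpha^2}.
\end{equation}

\subsection{The information needed}

By \eqref{moments} and Markov's inequality there is $r=C/\alpha_m$ such that $\Prob(D_{t_m}\le r)\ge1-\eta$ for large $N$. If $\bB$ were independent of $\cF_{t_m}$, this event would have the probability of a spherical cap, which is at most $(2r)^{N-1}$. Applying the data processing inequality to the indicator of the event gives, for $2r<1$,
\[
 \MI(\bB;\cF_{t_m})\ge(1-\eta)(N-1)\ln\frac1{2r}-\ln2 .
\]
Thus
\begin{equation}\label{need}
 \liminf_N\frac1N\MI(\bB;\cF_{t_m})\ge(1-\eta)\,m\ln(1+\eta)-C .
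\end{equation}

\subsection{The information received}

Consider the block $t_k\le t<t_{k+1}$ and let $\bv=\be_{t_k}$. Let $\psi$ be $D_{t_k}/(1+\gamma_1)$, rounded up to a positive multiple of $\alpha_k^{-2}$. Then $0<\psi<\pi$, and the number of possible values of $\psi$ does not depend on $N$. Each new pair $(\bx_t,h_{3,t})$ is independent of $(\bB,\cF_t)$, so the chain rule gives
\begin{equation}\label{chain}
 \MI(\bB;\cF_{t_{k+1}}\mid\cF_{t_k})\le H(\psi)+\sum_{t_k\le t<t_{k+1}}H(\sigma_t\mid\cF_t,\psi,\bx_t,h_{3,t}).
\end{equation}

Fix $t$ in the block and put $\delta_t=D_t^2+D_{t_k}^2+\alpha_k^{-2}$. Let $\bV$ and $\bW$ be the unit vectors along $\bv+\gamma_1\be_t$ and $\bB+\gamma_1\be_t$, with $\bv$ used in place of a vanishing vector. Both sums have length $1+\gamma_1+O(\delta_t)$. Hence
\[
 \bW-\bV=\frac{\bB-\bv}{1+\gamma_1}+O(\delta_t),
\]
and the angle between $\bV$ and $\bW$ is $\psi+O(\delta_t)$. These estimates are trivial when $\delta_t$ is not small, so they hold for every choice of $\be_t$.

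Move $\bW$ by $O(\delta_t)$, along a great circle through $\bV$, to a unit vector $\bW'$ at angle exactly $\psi$ from $\bV$. Put $\sigma'=\sgn(\bW'\cdot\bx_t)$. By Lemma \ref{labels}, $\sigma_t=\sgn(\bW\cdot\bx_t)$ unless student and teacher disagree. With \eqref{compare} this gives
\begin{equation}\label{flip}
 \Prob(\sigma_t\ne\sigma')\le C\,\E\delta_t .
\end{equation}

The variable $y=\bV\cdot\bx_t$ is a function of $(\cF_t,\bx_t)$. Given $(\cF_t,\bB)$ it is a standard Gaussian, and given also $y$ we have $\sigma'=1$ with probability $\Phi(y\cot\psi)$. This law depends on $(\cF_t,\bB)$ only through $\psi$. For $\psi\le1$, equation \eqref{entK} gives
\[
 \int g(y)\,H_2(\Phi(y\cot\psi))\,\dd y\le\frac{K\tan\psi}{\sqrt{2\pi}},
\]
and for $\psi>1$ the integral is at most $\ln2$. In both cases it is at most $K\psi/\sqrt{2\pi}+C\psi^2$. Now $\sigma_t$ is determined by $\sigma'$ and the indicator of $\sigma_t\ne\sigma'$. Using \eqref{flip} and $H_2(q)\le Cq^{3/4}$, we obtain
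\[
 H(\sigma_t\mid\cF_t,\psi,\bx_t,h_{3,t})\le\frac{K}{\sqrt{2\pi}}\,\E\psi+C\,\E\psi^2+C(\E\delta_t)^{3/4}.
\]

By \eqref{moments} and the reverse Fatou lemma, the average of $\E\delta_t$ over the block has upper limit at most $C\alpha_k^{-2}$. The block contains $\eta\alpha_kN+O(1)$ examples. We insert the last bound in \eqref{chain}, and use the concavity of $q^{3/4}$ together with \eqref{moments} and \eqref{const}. The result is
\[
 \limsup_N\frac1N\MI(\bB;\cF_{t_{k+1}}\mid\cF_{t_k})\le\eta\sqrt{A/C_*}+C\alpha_k^{-1/2}.
\]
The first $t_0$ labels carry at most $t_0\ln2$ nats, and $\sum_k\alpha_k^{-1/2}$ converges. Summing over $k<m$ and comparing with \eqref{need} gives
\[
 (1-\eta)\,m\ln(1+\eta)\le m\,\eta\sqrt{A/C_*}+C .
\]
Letting $m\to\infty$ and then $\eta\to0$ gives $A\ge C_*$. This proves Theorem \ref{main}(a). \qed

\section{A student that attains the lower bound}\label{upper}

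\subsection{State evolution}

We use the following case of Theorem 1 and Corollary 2 of \cite{BMN} (arXiv numbering). It is obtained by conditioning on the $\omega_i$ and taking the maps $e_t$ of that paper linear.

Let $Y$ be an $m\times(d-1)$ standard Gaussian matrix, with $m/d\to\delta\in(0,\infty)$. Let $\omega_1,\dots,\omega_m$ be independent copies of a variable $\omega$, independent of $Y$. Call $\Gamma(q,\omega)$ \emph{admissible} if it is Lipschitz in $q$, uniformly in $\omega$, and $\E\Gamma(0,\omega)^2<\infty$. Let $\Gamma_0,\Gamma_1,\dots$ be admissible, with $\Gamma_0$ independent of $q$, and let $V_k>0$ be constants. Define
\[
 \nu_0=0,\qquad \nu_{k+1}=V_{k+1}^2\,\delta\,\E\Gamma_k(Q_k,\omega)^2,
\]
where $Q_k\sim\mathcal N(0,\nu_k)$ is independent of $\omega$, and assume $\nu_k>0$ for $k\ge1$. Starting from $\xi^0=0$ and $q^0=0$, put $\tilde r_i^k=\Gamma_k(q_i^k,\omega_i)$ and
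\[
 \xi^{k+1}=V_{k+1}\Big(\frac1dY^\top\tilde r^k-\delta\,\E[\partial_q\Gamma_k(Q_k,\omega)]\,\xi^k\Big),\qquad
 q^{k+1}=Y\xi^{k+1}-V_{k+1}\tilde r^k .
\]
Then for each $k$ and all admissible $\Gamma,\Gamma'$ we have, in probability,
\begin{equation}\label{SE}
 |\xi^k|^2\to\nu_k,\qquad \frac1m\sum_i(\Gamma\Gamma')(q_i^k,\omega_i)\to\E(\Gamma\Gamma')(Q_k,\omega).
\end{equation}

\subsection{Independent examples with a few wrong labels}

\begin{lemma}\label{local}
For all $\lambda,S,\eta>0$ there are $L,\epsilon>0$ and an estimator $\hat\beta$, using $O(d^2)$ operations, with the following property. Let $m=\lfloor2L\lambda d\rfloor$, let $X$ be an $m\times d$ standard Gaussian matrix, and let $w$ be independent of $X$ and uniform on $[-L,L]^m$. Put $y=\sgn(X\beta+w)$. With probability tending to one as $d\to\infty$, uniformly in $|\beta|\le S$,
\[
 |\hat\beta(X,w,y')-\beta|\le\frac{1+\eta}{\lambda K}
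\]
for every $y'\in\{\pm1\}^m$ that differs from $y$ in at most $\epsilon m$ places.
\end{lemma}

\begin{proof}
\emph{Step 1: known norm and correct labels.} Let $b=|\beta|>0$, $\delta=2L\lambda$ and $V_0=b^2$. Given $V_k\in(0,b^2]$, consider independent scalars $z\sim\mathcal N(0,b^2-V_k)$, $Z-z\sim\mathcal N(0,V_k)$ and $w$ uniform on $[-L,L]$, and let $y=\sgn(Z+w)$. Define
\[
 G_k(z,w,y)=\frac{y}{\sqrt{V_k}}R\Big(\frac{y(z+w)}{\sqrt{V_k}}\Big),\qquad f_k=\delta\,\E G_k^2,\qquad \frac1{V_{k+1}}=\frac1{b^2}+f_k .
\]
The function $G_k$ equals both $\partial_z\ln\Prob(y\mid z,w)$ and $\E[Z-z\mid z,w,y]/V_k$. Therefore
\begin{equation}\label{score}
 \E[G_k\mid z,w]=0,\qquad \delta\,\E\,\partial_zG_k=-f_k,\qquad \delta\,\E[ZG_k]=V_kf_k .
\end{equation}
Starting from $\beta^0=0$ and $z^0=0$, run the message passing iteration \cite{R}
\begin{equation}\label{amp}
 \beta^{k+1}=V_{k+1}\Big(\frac1dX^\top r^k+f_k\beta^k\Big),\qquad z^{k+1}=X\beta^{k+1}-V_{k+1}r^k,
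\end{equation}
where $r_i^k=G_k(z_i^k,w_i,y_i)$. With high probability $\|X\|\le C\sqrt d$. Each step is then Lipschitz for the norm $|\beta^k|+|z^k|/\sqrt d$, with a constant independent of $d$ and of the labels.

By rotation invariance take $\beta=(b,0,\dots,0)$, and write $X=(\zeta,Y)$ with first column $\zeta$. Apply \eqref{SE} with
\[
 \omega_i=(\zeta_i,w_i,y_i),\qquad \mu_k=\frac{b^2-V_k}{b},\qquad \Gamma_k(q,\omega)=G_k(\mu_k\zeta+q,w,y).
\]
We claim that $\nu_k=V_k(1-V_k/b^2)$. This holds for $k=0$. If it holds for $k$, then $(\mu_k\zeta+Q_k,b\zeta)$ has the law of $(z,Z)$ above, so $\nu_{k+1}=V_{k+1}^2f_k$, which is the claim for $k+1$. By \eqref{SE} and \eqref{score},
\[
 V_{k+1}\Big(\frac1d\zeta\cdot\tilde r^k+f_k\mu_k\Big)\to V_{k+1}f_k\Big(\frac{V_k}b+\mu_k\Big)=\mu_{k+1}.
\]
So the vectors $(\mu_k,\xi^k)$ and $\mu_k\zeta+q^k$ satisfy \eqref{amp} up to errors tending to zero. By the Lipschitz property they approximate $\beta^k$ and $z^k$ to $o(1)$ in the norm above. In particular
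\[
 |\beta^k-\beta|^2\to(\mu_k-b)^2+\nu_k=V_k .
\]

\emph{Step 2: the size of $V_k$.} Integrating over $w$ gives
\[
 f_k=\frac{\lambda}{\sqrt{V_k}}\ \E\int\Psi(u)\,\mathbf 1\{|u\sqrt{V_k}-z|\le L\}\,\dd u .
\]
Both $V_k$ and the variance of $z$ are at most $S^2$. We can therefore choose $L$, independently of $b$ and $k$, so that the expectation is at least $K'=K/(1+\eta/2)$. Then $V_{k+1}\le\sqrt{V_k}/(\lambda K')$, and so $\lambda K'\sqrt{V_k}\le(\lambda K'S)^{2^{-k}}$. We stop at a fixed $k$ with $\sqrt{V_k}<(1+\eta)/(\lambda K)$ and output $\beta^k$.

\emph{Step 3: wrong labels.} We have $|G_j|\le C(1+|z|)$. Changing at most $\epsilon m$ labels, at fixed $z^j$, thus changes $r^j/\sqrt d$ by at most
\[
 C(1+M)\sqrt\epsilon+C\Big(\frac1m\sum_i(|z_i^j|-M)_+^2\Big)^{1/2}
\]
for every $M>0$, whichever labels are changed. Here $z^j$ is the iterate computed from the correct labels. By \eqref{SE} the second term has a limit, which is small for large $M$. The first term is then small for small $\epsilon$. The Lipschitz property carries these errors through the finitely many steps. So the required bound holds if $\epsilon$ is small enough, depending on $b$.

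\emph{Step 4: unknown norm.} If $|\beta|$ is within $\epsilon'$ of $b>0$, the labels of $\beta$ and of $b\beta/|\beta|$ differ in a fraction at most $\epsilon'/L+o(1)$ of the places. By Step 3, the estimator tuned to $b$ therefore works uniformly for $|\beta|$ in an open interval around $b$, with some positive tolerance for wrong labels. Near $b=0$ the estimator $\hat\beta=0$ works. Cover $[0,S]$ by finitely many of these intervals.

By Chebyshev's inequality, the fraction of indices with $y_i\ne\sgn w_i$ converges, uniformly in $\beta$, to its mean. This mean is a continuous and strictly increasing function of $|\beta|$. For small $\epsilon$ the same fraction computed from $y'$ thus determines $|\beta|$ accurately enough to select an interval of the cover containing it. We use the estimator of that interval, and take $\epsilon$ below all the finitely many tolerances.
\end{proof}

\subsection{Removing the dependence on the student}

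\begin{lemma}\label{stage}
For each $\eta\in(0,\frac1{10}]$ there is $\alpha_*(\eta)$ such that the following holds for all integers $\alpha\ge\alpha_*(\eta)$. Suppose that with high probability $D_t\le3c_*N/t$ for all $\eta\alpha N\le t<\alpha N$. Then at time $\alpha N$ the student can compute, in $O(N^2)$ operations, a unit vector $\hat\bB$ such that with high probability
\[
 |\hat\bB-\bB|\le\frac{1+2\eta}{1-2\eta}\,\frac{c_*}{\alpha}.
\]
\end{lemma}

\begin{proof}
Take $L$ and $\epsilon$ from Lemma \ref{local}, with $S=3c_*/\eta$ and $\lambda=(1-2\eta)/\sqrt{2\pi}$, and let $d=N-1$. Neither $L$, $\epsilon$ nor the constants in $O(\cdot)$ below depend on $\alpha$. Put $t_0=\lceil\eta\alpha N\rceil$, $\bv=\be_{t_0}$ and
\[
 \beta=\frac{\alpha}{1+\gamma_1}\big(\bB-(\bB\cdot\bv)\bv\big)\in\bv^\perp .
\]
If $D_{t_0}\le S/\alpha$, which holds with high probability, then $|\beta|\le S$ and
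\begin{equation}\label{Bbeta}
 \bB=\bv+(1+\gamma_1)\beta/\alpha+O(\alpha^{-2}).
\end{equation}

For $t_0\le t<\alpha N$ let $U_t$ be the rotation in the plane of $\bv$ and $\be_t$ that takes the direction of $\bv+\gamma_1\be_t$ to $\bv$. If $\be_t=\pm\bv$, let $U_t$ be the identity. Put
\[
 \bx_t'=U_t\bx_t,\qquad w_t=\alpha\,\bv\cdot\bx_t',\qquad y_t=\sgn(\beta\cdot\bx_t'+w_t).
\]
Each $U_t$ is orthogonal and determined by $\cF_t$. Hence the $\bx_t'$ are independent standard Gaussian vectors, independent of $(\bB,\bv)$.

Suppose that $D_t,D_{t_0}\le S/\alpha$, an event determined by $(\cF_t,\bB)$. Then $U_t$ is within $O(\alpha^{-1})$ of the identity, and $|\bv+\gamma_1\be_t|=1+\gamma_1+O(\alpha^{-2})$. By \eqref{Bbeta},
\[
 U_t(\bB+\gamma_1\be_t)=|\bv+\gamma_1\be_t|\,\bv+U_t(\bB-\bv)=(1+\gamma_1)(\bv+\beta/\alpha)+O(\alpha^{-2}).
\]
The leading term no longer involves $\be_t$. By Lemma \ref{labels} and \eqref{compare}, the conditional probability that $\sigma_t\ne y_t$ is $O(\alpha^{-2})$. By Azuma's inequality, with high probability only $O(N/\alpha)$ of the labels $\sigma_t$ differ from $y_t$. For large $\alpha$ this is less than $\epsilon m$.

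Discard the examples with $|w_t|>L$. Keep each of the others with probability $g(L/\alpha)/g(w_t/\alpha)$, using fresh randomness. For a retained example, $w_t$ is uniform on $[-L,L]$, and the projection of $\bx'_t$ on $\bv^\perp$ is an independent standard Gaussian vector. The number of retained examples, divided by $N$, tends to $2L(1-\eta)g(L/\alpha)$. This exceeds $2L\lambda$ for large $\alpha$.

Conditionally on $(\bB,\bv)$, Lemma \ref{local} therefore applies to the first $m$ retained examples, with $y'_t=\sigma_t$. It gives $\hat\beta\in\bv^\perp$ with $|\hat\beta-\beta|\le(1+\eta)/(\lambda K)$. Let $\hat\bB$ be the unit vector along $\bv+(1+\gamma_1)\hat\beta/\alpha$, or $\bv$ if too few examples were retained. By \eqref{Bbeta}, with high probability
\[
 |\hat\bB-\bB|\le\frac{1+\eta}{1-2\eta}\,\frac{c_*}\alpha+O(\alpha^{-2}),
\]
which proves the lemma.
\end{proof}

\subsection{The optimal student}

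By Theorem \ref{online}(a) there is $\alpha_1$ such that the learning curve of the rule \eqref{rule} satisfies $D\le\frac52c_*/\alpha$ for $\alpha\ge\alpha_1$. Choose an integer $k_0\ge1$ and numbers $\eta_k\le\frac1{10}$ tending to zero so slowly that
\[
 k\ge\max\big(\alpha_*(\eta_k),\,\alpha_1/\eta_k\big)\qquad\text{for all }k\ge k_0 .
\]
The student follows the on-line rule until time $k_0N$. At each time $kN$ with $k\ge k_0$, it replaces its couplings by the vector $\hat\bB$ of Lemma \ref{stage}, with $\alpha=k$ and $\eta=\eta_k$, and keeps them for $N$ steps.

The hypothesis of Lemma \ref{stage} holds by induction on $k$. For $\alpha_1N\le t<k_0N$ it follows from Proposition \ref{opt}. For $kN\le t<(k+1)N$ the lemma gives, with high probability,
\[
 D_t\le\frac{1+2\eta_k}{1-2\eta_k}\,\frac{c_*}k\le\frac{3c_*}{2k}\le\frac{3c_*N}{t}.
\]
Only finitely many stages precede any fixed $\alpha$, so the total cost is $O(N^2)$ and the total failure probability tends to zero. Since $\eta_k\to0$ and $\eg^+\le1$, equation \eqref{quad} gives
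\[
 \limsup_{\alpha\to\infty}\alpha^2\,\bar\varepsilon(\alpha)\le\kappa c_*^2=C_* .
\]
Together with part (a), this proves Theorem \ref{main}(b). \qed

\begin{thebibliography}{99}
\bibitem{MC} C W H Mace and A C C Coolen, Statistical mechanical analysis of the dynamics of learning in perceptrons, \emph{Stat. Comput.} \textbf{8} (1998) 55.
\bibitem{EV} A Engel and C Van den Broeck, \emph{Statistical Mechanics of Learning}, Cambridge University Press, 2001.
\bibitem{KC} O Kinouchi and N Caticha, Optimal generalization in perceptrons, \emph{J. Phys. A} \textbf{25} (1992) 6243.
\bibitem{OH} M Opper and D Haussler, Generalization performance of Bayes optimal classification algorithm for learning a perceptron, \emph{Phys. Rev. Lett.} \textbf{66} (1991) 2677.
\bibitem{BKMMZ} J Barbier, F Krzakala, N Macris, L Miolane and L Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, \emph{Proc. Natl Acad. Sci. USA} \textbf{116} (2019) 5451.
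\bibitem{MKK} R Metzler, W Kinzel and I Kanter, Interacting neural networks, \emph{Phys. Rev. E} \textbf{62} (2000) 2555.
\bibitem{BK} D Boll\'e and P Koz{\l}owski, On-line learning and generalisation in coupled perceptrons, arXiv:cond-mat/0111493 (2001).
\bibitem{HKS} D Haussler, M Kearns and R E Schapire, Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, \emph{Mach. Learn.} \textbf{14} (1994) 83.
\bibitem{RR} M Raginsky and A Rakhlin, Information-based complexity, feedback and dynamics in convex programming, arXiv:1010.2285 (2010).
\bibitem{R} S Rangan, Generalized approximate message passing for estimation with random linear mixing, \emph{Proc. IEEE Int. Symp. Inf. Theory} (2011) 2168.
\bibitem{BM} M Bayati and A Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, \emph{IEEE Trans. Inf. Theory} \textbf{57} (2011) 764.
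\bibitem{IS} M Ivkov and T Schramm, Fast, robust approximate message passing, arXiv:2411.02764 (2024).
\bibitem{BMN} R Berthier, A Montanari and P-M Nguyen, State evolution for approximate message passing with non-separable functions, \emph{Inf. Inference} \textbf{9} (2020) 33, arXiv:1708.03950.
\bibitem{BFNPW} R Baraniuk, S Foucart, D Needell, Y Plan and M Wootters, Exponential decay of reconstruction error from binary measurements of sparse signals, arXiv:1407.8246 (2014).
\end{thebibliography}

\end{document}
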